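# One-Point Smoothness Suffices for Fixed-Horizon GP-UCB with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Hierarchical bandits can optimize any bounded noisy function that does not drop too fast around one maximizer. We show that GP-UCB also needs regularity at a single point only. The algorithm uses a Matérn kernel of smoothness $\nu$ on $[0,1]^D$, its usual posterior, and an exploration coefficient set from the horizon $n$. For every $\nu$ and $D$, a suitable polynomial coefficient gives regret $o(n)$ on every bounded Borel function that is continuous at one maximizer, and $O(n^{1-c})$ if the function is Hölder there. Suppose next that $f(x)\ge f^*-L|x-x^*|^\nu$ for an interior maximizer $x^*$, and that the coefficient is a large enough power of $\log n$. If $\nu+D/2$ is an integer, the regret is $\tilde O(n^{(d^++1)/(d^++2)})$, where $d^+$ is a weighted version of the near-optimality dimension $d$, with $d\le d^+\le d+1$. If $\nu\le1$ and the number of near-optimal cells per depth is bounded, the regret is $\tilde O(\sqrt n)$ in every dimension. Whether $d^+$ can always be replaced by $d$ remains open.

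**Keywords** Bayesian optimization, hierarchical bandits, local smoothness, near-optimality dimension, misspecification, cumulative regret.

## Introduction

Two families of methods are commonly used for noisy black box optimization. Hierarchical methods, such as HOO (Bubeck et al. 2011), HCT (Azar et al. 2014) and POO (Grill et al. 2015), explore a tree of cells. Shang (2017) proved that HCT has regret $\tilde O(n^{(d+1)/(d+2)})$ under an assumption that only concerns the cells containing one maximizer; see also Shang et al. (2019). Bayesian methods, such as GP-UCB (Srinivas et al. 2010), fit one Gaussian process to all the data. Shang (2017) compares the two families experimentally, observes that Bayesian methods do worse on a discontinuous benchmark, and asks whether the function classes covered by the two families are related.

The frequentist theory of GP-UCB assumes that the function lies in the reproducing kernel Hilbert space (RKHS) of the kernel (Chowdhury and Gopalan 2017, Whitehouse et al. 2023). It rests on a confidence band valid on the whole domain; Wang and Zhang (2023) and Hu and Simchi-Levi (2026) study the limits of such bands.

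The closest earlier results concern misspecification. Bogunovic and Krause (2021) allow a uniform distance $\varepsilon$ to an RKHS ball, at a cost of order $\varepsilon n\sqrt{\gamma_n}$, where $\gamma_n$ is the maximum information gain. Maran and Szepesvári (2026) sharpen this with an algorithm that splits the domain. A single jump keeps $\varepsilon$ away from zero, so bounds of this type are then linear in $n$. Without noise, Locatelli (1997) treats continuous functions of one variable with a Wiener prior, and Wynne et al. (2021) treat rougher Sobolev functions with a modified selection rule.

The difficulty is that a tree keeps separate statistics in separate cells, whereas a Matérn posterior mean is in general a combination of all observations with weights of both signs. Irregular values anywhere can distort the prediction at the maximizer. We prove that the queries of GP-UCB build up a protection against this distortion, scale after scale.

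**Contribution** All results are for a known horizon and a bounded Borel function.

(i) For every Matérn kernel and a suitable polynomial coefficient, the average regret is at most a constant times the largest gap on the best ball of radius $n^{-c}$, plus $O(n^{-c})$. No regularity is assumed (Corollary 3).

(ii) Under smoothness of order $\nu$ at one interior maximizer, a polylogarithmic coefficient gives near-optimality-dimension rates when $\nu+D/2$ is an integer. It gives $\tilde O(\sqrt n)$ for all $\nu\le1$ and all $D$ when the number of near-optimal cells per depth is bounded (Corollary 4).

Both statements also hold for expected improvement with an inflated posterior variance.

**Structure** Section 1 sets up the problem. Section 2 presents the algorithm and the results, and discusses their scope. The proofs are in the appendices.

## 1 Locally Smooth Optimization

### 1.1 Problem Formulation

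Let $\mathcal X=[0,1]^D$ and let $f:\mathcal X\to[0,1]$ be Borel. Write $f^*=\sup f$ and $\Delta=f^*-f$. At round $t$ the learner picks an $\mathcal F_{t-1}$-measurable point $x_t$ and observes $y_t=f(x_t)+\xi_t$, where $\mathbb E[e^{z\xi_t}\mid\mathcal F_{t-1}]\le e^{z^2/2}$ for all real $z$. The cumulative regret is
$$R_n=\sum_{t\le n}\Delta(x_t).$$
Recommending a past query uniformly at random gives expected simple regret $\mathbb E[R_n]/n$.

### 1.2 Smoothness and Near-optimality

**Assumption 1** (One-point smoothness)**.** *There are $L\ge1$, $\eta\ge0$ and a point $x^\circ$ such that the ball $B(x^\circ,L^{-1/\nu})$ lies in $\mathcal X$ and*
$$f(x)\ge f^*-\eta-L|x-x^\circ|^\nu\qquad\text{for all }x\in\mathcal X .$$

For $\eta=0$, this is the local smoothness of Grill et al. (2015) and Shang (2017), with balls around an interior maximizer in place of the cells containing it. Away from $x^\circ$, the function may be discontinuous everywhere.

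**Definition 1** (Near-optimal cells)**.** *Put $\ell_h=L2^{-\nu h}$. Let $\mathcal N_h$ be the set of closed dyadic cubes $Q\subset\mathcal X$ of side $2^{-h}$ with $\sup_Qf\ge f^*-2\ell_h$. With $3Q$ the concentric cube of triple side, let*
$$N_h=|\mathcal N_h|,\qquad W_h=\sum_{Q\in\mathcal N_h}\Big(1+\frac{\sup_{3Q\cap\mathcal X}\Delta}{\ell_h}\Big).$$
*For $\theta\in(0,1]$, let $N(\theta)$ and $W(\theta)$ be the sums of $N_h$ and $W_h$ over the depths with $\ell_h\ge\theta$. We write $d$ and $d^+$ for nonnegative exponents such that $N_h=O(2^{\nu hd})$ and $W_h=O(2^{\nu hd^+})$.*

The infimum of the admissible $d$ is the usual near-optimality dimension. Since $\Delta\le1$, one can always take $d^+=d+1$. One can also always take $d=D/\nu$.

## 2 Bayesian Optimization

### 2.1 GP-UCB Algorithm

Let $k$ be a Matérn kernel of smoothness $\nu>0$, with fixed amplitude and length scale, and put $s=\nu+D/2$. Its RKHS on $\mathbb R^D$ is $H=H^s(\mathbb R^D)$, with norm
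$$\|u\|^2=c_k\int(\kappa^2+|\lambda|^2)^s|\hat u(\lambda)|^2\,d\lambda$$
for constants $c_k,\kappa>0$. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ rounds, for the prior $GP(0,k)$ and noise variance one. Any other fixed noise variance reduces to this case by rescaling $k$ and the coefficient. Fix $\delta\in(0,1)$ and put $\Lambda=\log(en/\delta)$.

> **Algorithm 1: GP-UCB.** For $t=1,\dots,n$, query $x_t\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}(x)+\beta_t\sigma_{t-1}(x)$, observe $y_t$, and update the posterior.

The main case is $\beta_t=\beta$. We allow any predictable $\beta_t\in[\beta,\Lambda\beta]$.

*Remark 1.* For $n$ larger than a constant, this includes expected improvement with incumbent $\max_{\mathcal X}\mu_{t-1}$ and with $\sigma_{t-1}$ multiplied by $2\beta$ (Appendix D).

### 2.2 Analysis

Throughout, $C$ and $c$ are positive constants that depend only on the kernel and on $D$, and $P$ is a quantity of the form $C(L\Lambda)^C$. Their values may change from line to line. Define
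$$\mathcal E(\theta)=\begin{cases}\beta^{2+D/\nu}\,W(\theta)&\text{if }\nu>1,\\ \min\{\beta^{2+D/\nu}\,W(\theta),\ \beta^{2+2D/\nu}N(\theta)^2\}&\text{if }\nu\le1.\end{cases}$$

**Theorem 2.** *There are $C$ and $P$ as above with the following property. Let Assumption 1 hold with $\eta\in[1/n,1]$, and let $P\le\beta\le n$. Suppose that either $s$ is an integer or*
$$\beta^{4+2D/\nu}\ge P\,\big(n\eta^2+\mathcal E(\eta)\big).\tag{1}$$
*Then, with probability at least $1-\delta$,*
$$R_n\le Cn\eta+P\,\mathcal E(\eta)/\eta .$$

In the two corollaries, $\delta=1/n$ and the algorithm uses no information about $f$.

**Corollary 3** (Arbitrary bounded functions)**.** *Let $\nu$ and $D$ be arbitrary, $q\in(1/2,1)$, and $\beta=n^{q\nu/(2\nu+D)}$. There are $C,c>0$, depending also on $q$, such that for every Borel $f:\mathcal X\to[0,1]$ and every ball $B\subset\mathcal X$ of radius $n^{-c}$,*
$$\mathbb E[R_n]\le Cn\,\big(f^*-\inf_Bf\big)+Cn^{1-c}.$$
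*In particular, $\mathbb E[R_n]=o(n)$ if $f$ is continuous at one maximizer, which may lie on the boundary. If $f$ is $\alpha$-Hölder at that point, with $\alpha\le1$, then $\mathbb E[R_n]=O(n^{1-c\alpha})$.*

**Corollary 4** (Near-optimality rates)**.** *Let Assumption 1 hold with $\eta=0$, and let $\beta=(\log n)^{C}$ for a large enough constant $C$. Put $\tilde d=d^+$ if $\nu>1$, and $\tilde d=\min\{d^+,2d\}$ if $\nu\le1$. If $\nu+D/2$ is an integer, or if $\tilde d=0$, then*
$$\mathbb E[R_n]=\tilde O\big(n^{(\tilde d+1)/(\tilde d+2)}\big),$$
*where $\tilde O$ hides powers of $\log n$ and constants that depend on $f$.*

The proof has two parts. The first shows that the regret is small as long as the largest index stays near or above $f^*$ (Lemma 10). It compares the posterior mean with a smooth majorant of $f$, and never approximates $f$.

The second part shows that the largest index does stay there. When the index first comes down to $f^*+\varepsilon$, the posterior variance is small on a ball around $x^\circ$. That ball then screens a smaller ball from the rest of the data, and the argument repeats with a smaller $\varepsilon$.

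### 2.3 Discussion

*The difficult function.* Put $z=|x-1/2|$. Up to an additive constant, the benchmark of Grill et al. (2015) used by Shang (2017) equals $1-z^2$ when the fractional part of $\log_2z$ is below $1/2$, and $1-\sqrt z$ otherwise. Take $D=1$ and $\nu=1/2$, so that $s=1$.

The near-optimal cubes lie in $\{z\le C2^{-h/4}\}$, so $N_h=O(2^{3h/4})$. Only $O(h+1)$ of them have a jump in $3Q$, and each of those adds $O(2^{3h/8})$ to $W_h$. The others add $O(1)$ each. We can thus take $d=d^+=3/2$. Despite the infinitely many jumps, GP-UCB has regret $\tilde O(n^{5/7})$, which is the bound for HCT with the same smoothness parameters.

*Other cases with the HCT exponent.* If $\Delta$ lies between two positive multiples of $|x-x^*|^\nu$ for an interior point $x^*$, then $W_h=O(1)$. The regret is then $\tilde O(\sqrt n)$ for every $\nu$ and $D$. More generally, $d^+=d$ whenever the gaps on near-optimal cubes and their neighbours are $O(\ell_h)$, as under the assumptions of HOO.

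*Limits.* In general we do not reach the exponent $d$ of HCT. The loss comes from very poor points inside near-optimal cubes. For non-integer $s$ and $\tilde d>0$, our bounds need a polynomial coefficient. For $\nu>2$, Corollary 4 asks for a maximum that is flatter than a quadratic, although Corollary 3 does not. The logarithmic powers are large, so the results do not recommend a practical value of $\beta$.

*Borrowed tools.* We use the online ridge regression identity (Azoury and Warmuth 2001), conjugation by a weight (Combes and Thomas 1973), and the dyadic decomposition of Rademacher and Menshov. Lemma 6 is a local information-gain bound in the spirit of Janz et al. (2020) and Vakili et al. (2021). Screening for regular designs is studied by Stein (2002) and Schäfer et al. (2021). Liu et al. (2023) use a self-bounding argument for misspecified linear bandits.

## Conclusion

With a Matérn kernel and a horizon-dependent coefficient, GP-UCB has sublinear regret on bounded functions that are regular at one maximizer only. In the cases described in Section 2.3, and whenever $\nu\le1$ and $d=0$ in Corollary 4, it has the same regret exponent as HCT.

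**Future Work** It remains to decide whether $d^+$ can be replaced by $d$, and whether condition (1) can be removed.

# Appendices

## A Facts on Kernel Regression

We translate the domain so that $x^\circ=0$, and we use the following notation.

- $\langle u,v\rangle_t=\langle u,v\rangle+\sum_{i\le t}u(x_i)v(x_i)$, with norm $\|\cdot\|_t$. It is standard that $\sigma_t(x)=\max\{v(x):\|v\|_t\le1\}$ and $\langle\mu_t,v\rangle_t=\sum_{i\le t}y_iv(x_i)$.
- $\varsigma_t=\sigma_{t-1}(x_t)\le C$ and $\omega_t=1/(1+\varsigma_t^2)\in[c,1]$.
- $k_t\in H$ represents evaluation at $x_t$ in $\langle\cdot,\cdot\rangle_t$, so that $\|k_t\|_t^2=\omega_t\varsigma_t^2$.
- $\Delta_t=\Delta(x_t)$, and likewise $a_t,g_t,\psi_t$ for fixed functions $a,g,\psi$.
- $\bar\beta=\Lambda\beta$, and $\mathbf 1\in C_c^\infty(\mathbb R^D)$ equals one on $\mathcal X$.
- $w_t=f^*\mathbf 1-\mu_t$ is the estimated gap.
- $e_t=\mu_{t-1}(x_t)+\beta_t\varsigma_t-f^*$ is the excess of the largest index over $f^*$.

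By these definitions and the selection rule,
$$\langle w_t,v\rangle_t=\langle f^*\mathbf 1,v\rangle+\sum_{i\le t}(\Delta_i-\xi_i)v(x_i)\qquad(v\in H),\tag{2}$$
$$w_{t-1}(x_t)=\beta_t\varsigma_t-e_t,\qquad w_{t-1}\ge\beta\sigma_{t-1}-e_t\ \text{ on }\mathcal X.\tag{3}$$

Let $Q$ be a cube or ball of diameter $\ell$, and let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $s$. The Bramble–Hilbert lemma (Dupont and Scott 1980), the Sobolev embedding and scaling give
$$\sup_Q|v-\Pi_Qv|\le C\ell^\nu\|v\|.\tag{4}$$

We apply at most $(2n\Lambda)^C$ concentration bounds, each with failure probability $\delta'=e^{-C'\Lambda}$. For a large constant $C'$, they all hold together with probability at least $1-\delta$. "With high probability" refers to this event, which includes $\max_{t\le n}\xi_t^2\le C\Lambda$.

For predictable $z_t$ and fixed $\theta>0$, Ville's inequality gives, except with probability $\delta'$,
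$$\sum_{t\le T}z_t\xi_t\le\frac\theta2\sum_{t\le T}z_t^2+\frac{\log(1/\delta')}\theta\qquad\text{for all }T.\tag{5}$$

**Lemma 5.** *Fix $u_0\in H$ and Borel functions $\psi:\mathcal X\to[0,1]$ and $a$ with $|a|\le C\psi$. Define $u_t\in H$ and $p_t$ by*
$$\langle u_t,v\rangle_t=\langle u_0,v\rangle+\sum_{i\le t}(a_i-\psi_i\xi_i)v(x_i),\qquad p_t=u_{t-1}(x_t).$$
*With high probability, for all $T\le n$,*
$$\|u_T\|_T^2+\sum_{t\le T}\omega_t\big(\tfrac12p_t^2-2a_tp_t\big)\le\|u_0\|^2+C\Lambda\Big(1+\sum_{t\le T}\psi_t^2\varsigma_t^2\Big).$$

*Proof.* Put $\zeta_t=a_t-\psi_t\xi_t$. Then $u_t=u_{t-1}+(\zeta_t-p_t)k_t$, and expanding the norm gives
$$\|u_t\|_t^2-\|u_{t-1}\|_{t-1}^2=\omega_t\big(\varsigma_t^2\zeta_t^2+2\zeta_tp_t-p_t^2\big).\tag{6}$$
Sum over $t$, use $\zeta_t^2\le C\Lambda\psi_t^2$, and apply (5) with $z_t=-2\omega_t\psi_tp_t$ and $\theta=1/4$. ∎

**Lemma 6.** *For every cube $Q$ of side $\ell$ and every $z>0$,*
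$$\sum_{t\le n:\ x_t\in Q,\ \varsigma_t\ge z}\varsigma_t^2\le C\Lambda\,(1+\ell^Dz^{-D/\nu}).$$

*Proof.* By covering $Q$, it suffices to prove the bound $C\Lambda$ when $\ell=cz^{1/\nu}$ with $c$ small. Let $\mathcal T$ be the set of rounds in the sum, and let $\mathbf K$ be their Gram matrix. Discarding the other observations increases variances, so
$$c\sum_{t\in\mathcal T}\varsigma_t^2\le\sum_{t\in\mathcal T}\log(1+\varsigma_t^2)\le\log\det(I+\mathbf K).$$
Split $H$ into $\ker\Pi_Q$ and its orthogonal complement, which has bounded dimension. By (4), this writes $\mathbf K$ as a sum of two positive semidefinite matrices, one of trace at most $C\ell^{2\nu}|\mathcal T|$ and one of bounded rank. Hence $\log\det(I+\mathbf K)\le C\Lambda+C\ell^{2\nu}|\mathcal T|$. Since $z^2|\mathcal T|\le\sum_{\mathcal T}\varsigma_t^2$, the last term is absorbed on the left. ∎

Now fix $0\le t_0\le T\le n$. For $t\ge t_0$, define the operator $G_t$ by $\langle G_tu,v\rangle_t=\langle u,v\rangle_{t_0}$. For a path $h=(h_t)_{t_0\le t\le T}$ in $H$, define a norm by
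$$[h]^2=\max_{t_0\le t_1<\dots<t_m\le T}\Big(\|h_{t_1}\|_{t_0}^2+\sum_{i<m}\|h_{t_{i+1}}-h_{t_i}\|_{t_0}^2\Big).$$

**Lemma 7.** *For every path $h$,*
$$[(G_th_t)_t]+\Big(\sum_{t_0<t\le T}(G_{t-1}h_{t-1})(x_t)^2\Big)^{1/2}\le C\Lambda\,[h].$$
*For constant paths, the factor $\Lambda$ can be dropped. Moreover, $\|G_tv\|_t\le\|v\|_{t_0}$, and $\|\sum_{t>t_0}z_tk_t\|_{t_0}^2\le\sum_t z_t^2$ for all real $z_t$.*

*Proof.* In $(H,\langle\cdot,\cdot\rangle_{t_0})$, the $G_t$ are self-adjoint and $I=G_{t_0}\succeq G_{t_0+1}\succeq\dots\succeq0$. Thus $\|G_tv\|_t^2=\langle G_tv,v\rangle_{t_0}\le\|v\|_{t_0}^2$. Identity (6) with $\zeta_t=0$ gives
$$\langle(G_{t-1}-G_t)v,v\rangle_{t_0}=\omega_t(G_{t-1}v)(x_t)^2 .$$
For $t<t'$, we also have $\|(G_t-G_{t'})v\|_{t_0}^2\le\langle(G_t-G_{t'})v,v\rangle_{t_0}$. Both expressions telescope, which settles constant paths.

Next, $\langle k_t,v\rangle_{t_0}=(G_tv)(x_t)=\omega_t(G_{t-1}v)(x_t)$. Hence $\sum_t\langle k_t,v\rangle_{t_0}^2\le\|v\|_{t_0}^2$, and the last claim follows by duality.

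Suppose that $h$ takes a constant value $h_I$ on each interval $I$ of a partition. Then the square of the left side is at most $C\sum_I\|h_I\|_{t_0}^2$. Indeed, the constant case handles the predictions and the increments inside each interval. In any increasing sequence of times, at most one increment enters a given interval and at most one leaves it.

For a general path, renumber the times as $1,2,\dots$, put $h_0=0$, and let $\pi_l(i)=2^l\lfloor i/2^l\rfloor$. Then $h_i=\sum_l(h_{\pi_l(i)}-h_{\pi_{l+1}(i)})$, with $O(\Lambda)$ terms. Each term is a step path whose nonzero values are increments of $h$ over disjoint intervals. The triangle inequality concludes. ∎

**Lemma 8.** *In Lemma 5, take $u_0=0$ and $a=\psi\Delta$, and call the resulting path $\bar u$. Put*
$$M(T)=\Lambda+\sum_{t\le T}\psi_t^2(\Delta_t^2+\Lambda\varsigma_t^2).$$
*With high probability, for all $t_0\le T\le n$, we have $\|\bar u_T\|_T^2+[\bar u]^2\le CM(T)$.*

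*Proof.* Since $\frac12p^2-2ap\ge\frac14p^2-4a^2$, Lemma 5 bounds $\max_{t\le T}\|\bar u_t\|_t^2$ and $\sum_{t\le T} p_t^2$ by $CM(T)$. For $t<t'$,
$$\bar u_{t'}-\bar u_t=\sum_{t<i\le t'}(a_i-p_i)k_i-\sum_{t<i\le t'}\psi_i\xi_ik_i .$$
By Lemma 7, the squared norms of the first sums over disjoint intervals add up to at most $CM(T)$.

For the second sums, we use the self-normalized inequality (Abbasi-Yadkori 2012, Whitehouse et al. 2023). Let $h_i$ be predictable vectors in a separable Hilbert space, $S=\sum\xi_ih_i$, $V=\sum h_i\otimes h_i$ and $\theta>0$. Except with probability $\delta'$, at all times,
$$\|(\theta I+V)^{-1/2}S\|^2\le\log\det(I+V/\theta)+2\log(1/\delta').$$
In particular, $\|S\|^2\le C\Lambda\theta$ whenever $\sum\|h_i\|^2\le\theta$.

Apply this conditionally on $\mathcal F_t$, in the norm $\|\cdot\|_t$, with $h_i=\psi_ik_i$ for $i>t$. Take a union bound over $t$ and over dyadic $\theta\in[1/n,Cn]$. Since $\|k_i\|_t\le\varsigma_i$, we obtain, for all $t_0\le t<t'$,
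$$\Big\|\sum_{t<i\le t'}\psi_i\xi_ik_i\Big\|_{t_0}^2\le C\Lambda\Big(\frac1n+\sum_{t<i\le t'}\psi_i^2\varsigma_i^2\Big).$$
Summing over at most $n$ disjoint intervals finishes the proof. ∎

## B The Screening Lemma

Let $F\ge2$ be a power of two, $\rho_0=L^{-1/\nu}/64$ and $\rho_j=\rho_0F^{-j}$. Write $B(\rho)$ for the ball of radius $\rho$ around $0$, so that $B(64\rho_0)\subset\mathcal X$.

Fix a smooth, radially nondecreasing $\chi$ that vanishes on $B(1)$ and equals one outside $B(2)$. Put $A=\nu+D$ if $s$ is not an integer, and $A=\nu+D+\log_2n$ if it is. Define
$$\Psi_j(x)=\prod_{\rho\in\{\rho_j,2\rho_j,\dots,\rho_0/2\}}2^{-A\chi(x/\rho)},\qquad\langle x\rangle_j=\max\Big\{1,\frac{\min(|x|,\rho_0)}{\rho_j}\Big\},$$
with $\Psi_0\equiv1$. The weight $\Psi_j$ equals one on $B(\rho_j)$, is constant outside $B(\rho_0)$, and satisfies $\Psi_j\le\Psi_{j-1}$. Moreover,
$$\Psi_j(x)\le C\langle x\rangle_j^{-\nu-D},\qquad\Delta(x)\le\eta+CL\rho_j^\nu\langle x\rangle_j^\nu\quad(x\in\mathcal X).\tag{7}$$
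The second bound is Assumption 1 for $|x|\le\rho_0$, and follows from $\Delta\le1$ otherwise.

If $s$ is an integer, then $\Psi_j(x)\le1/n$ whenever $\langle x\rangle_j\ge2$. If it is not, then $\Psi_j$ is comparable to $\langle\cdot\rangle_j^{-\nu-D}$. Set
$$b_j(u,v)=\langle u/\Psi_j,\Psi_jv\rangle-\langle u,v\rangle .$$

**Lemma 9.** *Let $j\ge1$, $\rho_0/\rho_j\le n^{2/\nu}$ and $\vartheta\in(0,1]$. Suppose that $\|u\|,\|v\|\le1$, and that $|u(x)|,|v(x)|\le\vartheta\max(|x|,\rho_j)^\nu$ on $\mathcal X$. Then $|b_j(u,v)|\le C\Lambda^C\vartheta^{1/(2s)}$.*

*Proof.* **Integer $s$.** The inner product is a linear combination of the integrals $\int\partial^\gamma u\,\partial^\gamma v$ with $|\gamma|\le s$. By the Leibniz rule, $b_j(u,v)$ is a sum of terms $\int m\,\partial^\gamma u\,\partial^{\gamma'}v$ with $|\gamma|,|\gamma'|\le s$ and $|\gamma|+|\gamma'|<2s$. The coefficients $m$ are polynomials in the derivatives of $\log\Psi_j$. They vanish unless $\rho_j\le|x|\le\rho_0$, and
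$$|m(x)|\le CA^{2s}|x|^{|\gamma|+|\gamma'|-2s}.$$
For $\rho\in[\rho_j,\rho_0]$, we have $\rho^{-s}\|u\|_{L^2(B(2\rho))}\le C\vartheta$. Interpolation with $\|\nabla^su\|_{L^2}\le C$ gives
$$\rho^{i-s}\|\nabla^iu\|_{L^2(B(2\rho))}\le C\vartheta^{1-i/s}\qquad(0\le i\le s),$$
and the same holds for $v$. Each of the $O(\Lambda)$ dyadic annuli therefore contributes at most $CA^{2s}\vartheta^{1/s}$.

**Non-integer $s$.** We first note that
$$|u(x)|,|v(x)|\le C\max(|x|,\rho_j)^\nu\qquad\text{on all of }\mathbb R^D.\tag{8}$$
Indeed, for $\rho_j\le\rho\le1$, the set $\mathcal X\cap B(\rho)$ contains a ball of radius $c\rho$. By (4), the polynomial $\Pi_{B(\rho)}u$ is $O(\rho^\nu)$ on that ball, hence on $B(\rho)$. For $|x|\ge1$, we use $\|u\|_\infty\le C$.

With the cutoffs $\chi(\cdot/\rho)$, split $u$ and $v$ into $O(\Lambda)$ pieces, labelled by $\rho\in\{\rho_j,2\rho_j,\dots,32\rho_0\}$. The first piece is supported in $B(2\rho_j)$, the last one in $\{|x|\ge16\rho_0\}$, and each other one in $\{\rho/2\le|x|\le2\rho\}$. We bound $b_j$ on one pair of pieces, with labels $\rho'\le\rho$.

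Suppose that $\rho\ge8\rho'$. The supports are then separated. Away from the origin, the convolution kernel of $(\kappa^2-\nabla^2)^s$ is a constant times $|z|^{-s-D/2}K_{s+D/2}(\kappa|z|)$, with $K$ the modified Bessel function. It is therefore $O(|z|^{-D-2s})$. The ratios of $\Psi_j$ between the two supports are at most $C(\rho/\rho')^{\nu+D}$, and the inner piece has $L^1$ norm at most $C\vartheta\rho'^{\,\nu+D}$. By (8), the pair contributes at most
$$C(\rho/\rho')^{\nu+D}\,\vartheta\rho'^{\,\nu+D}\int_{|y|\ge\rho/2}|y|^{\nu-D-2s}\,dy\le C\vartheta .$$

Suppose that $\rho\le4\rho'$. If $\rho=32\rho_0$, then $\Psi_j$ takes the same constant value on both supports, and the contribution is zero. Otherwise, rescale each piece $h$ to $\rho^{-\nu}h(\rho\,\cdot)$, and call the results $\tilde u$ and $\tilde v$.

This scaling preserves the Sobolev seminorm of order $s$, and $B(4\rho)\subset\mathcal X$. Hence $\tilde u$ and $\tilde v$ have $H^s$ norm $O(1)$ and $L^2$ norm $O(\vartheta)$. The symbol of the inner product becomes $S(\lambda)=c_k(\kappa^2\rho^2+|\lambda|^2)^s$.

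On the two supports, the rescaled weight is a constant multiple of a function $m\in C_c^\infty(B(4))$. We can choose $m$ with uniformly bounded derivatives, and with $m\ge c$ near the supports. Put $u'=\tilde u/m$. In absolute value, the contribution is at most
$$C\iint|S(\lambda)-S(\lambda')|\,|\hat m(\lambda-\lambda')|\,|\widehat{u'}(\lambda)|\,|\widehat{\tilde v}(\lambda')|\,d\lambda\,d\lambda' .$$
Since $s>1/2$, the mean value theorem gives
$$|S(\lambda)-S(\lambda')|\le C(1+|\lambda-\lambda'|)^{s+1/2}(1+|\lambda|)^{s-1/2}(1+|\lambda'|)^{s-1/2}.$$
Young's inequality and interpolation bound the contribution by $C\|u'\|_{H^{s-1/2}}\|\tilde v\|_{H^{s-1/2}}\le C\vartheta^{1/s}$. Summing over the $O(\Lambda^2)$ pairs proves the lemma. ∎

## C Regret Analysis for GP-UCB

We assume $P\le\beta\le n$, and first bound the regret in terms of the excess index.

**Lemma 10.** *Fix $\theta\in[1/n,1]$ and $b\in[0,C]$. With high probability, every $T\le n$ such that $e_t\ge\theta-b$ for all $t\le T$ satisfies*
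$$\theta R_T\le CTb^2+P\,\mathcal E(\theta).$$

*Proof.* The proof has three steps.

**Step 1: A smooth minorant of the gap.** Let $\bar h=O(\Lambda)$ be the last depth with $\ell_{\bar h}\ge\theta$. For $h\le\bar h$, choose a smooth $\chi_h$ with values in $[0,1]$ that equals one on the cubes of $\mathcal N_h$ and vanishes outside their triples. We can take its derivatives of order $i$ to be $O(2^{hi})$, so that $\|\chi_h\|^2\le C2^{2\nu h}N_h$. Put
$$g=(1-2^{-\nu})\sum_{h\le\bar h}\ell_h(\mathbf 1-\chi_h).$$
Then $\|g\|^2\le PN(\theta)$. If $x\in\mathcal X$ and $\chi_h(x)<1$, then $\Delta(x)>2\ell_h$. Summing a geometric series gives $0\le g\le\Delta$ on $\mathcal X$.

Call round $t$ *active* if $\bar\beta\varsigma_t>(g_t+\theta)/2$, and *quiet* otherwise. Let $h\le\bar h$ be the largest depth such that $x_t\in3Q$ for some $Q\in\mathcal N_h$; depth zero always qualifies. If $h<\bar h$, then $g_t\ge c\ell_h$. If $h=\bar h$, then $\theta\ge c\ell_h$.

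Every active round can thus be assigned to a pair $(h,Q)$ with $x_t\in3Q$ and $\varsigma_t\ge c\ell_h/\bar\beta$. By Lemma 6, the rounds assigned to one pair satisfy
$$\sum\varsigma_t^2\le P\beta^{D/\nu}.\tag{9}$$

**Step 2: The basic inequality.** By (2), Lemma 5 applies to $u_t=w_t-g-b\mathbf 1$, with $\psi=1$ and $a=\Delta-g-b$. Put $q_t=-p_t$. By (3) and the hypothesis, $q_t\ge g_t+\theta-\bar\beta\varsigma_t$. Also,
$$\tfrac12p_t^2-2a_tp_t\ge\tfrac14q_t^2+2(\Delta_t-g_t)q_t-4b^2 .$$
In a quiet round, the right side is at least $(g_t+\theta)(\Delta_t+\theta)/16-4b^2$. In an active round, it is at least $-2\bar\beta\Delta_t\varsigma_t-4b^2$.

The terms $C\Lambda\varsigma_t^2$ of the quiet rounds are absorbed, because $\beta$ is large and $g\le\Delta$. In active rounds, $\theta\Delta_t\le2\bar\beta\Delta_t\varsigma_t$. With (9), we obtain
$$\|u_T\|_T^2+\sum_{\text{quiet}}(g_t+\theta)(\Delta_t+\theta)+\theta R_T\le CTb^2+P\beta^{D/\nu}N(\theta)+C\bar\beta\sum_{\text{active}}\Delta_t\varsigma_t.\tag{10}$$
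An active round assigned to $(h,Q)$ satisfies $\Delta_t\varsigma_t\le C\bar\beta\varsigma_t^2\sup_{3Q\cap\mathcal X}\Delta/\ell_h$. By (9), the last term of (10) is at most $P\beta^{2+D/\nu}W(\theta)$. This is the first bound in $\mathcal E(\theta)$.

**Step 3: The case $\nu\le1$.** Put $\Gamma=\beta^{D/\nu}N(\theta)$ and $E=\max_{t\le T}\|w_t\|_t^2$. We have $w_t=u_t+g+b\mathbf 1$, and $g_t\le2\bar\beta\varsigma_t$ in active rounds. Applying (10) at all times up to $T$, together with (9), gives
$$E+\theta R_T\le CTb^2+P\beta^2\Gamma+C\bar\beta\sum_{\text{active}}\Delta_t\varsigma_t.\tag{11}$$

For $\nu\le1$, the Matérn kernel satisfies $k(x,x)-k(x,y)\le C|x-y|^{2\nu}\log(e+1/|x-y|)$. For each dyadic $z\in[c\theta/\bar\beta,C]$, take a grid of cubes $Q'$ of side $(z/(C\Lambda))^{1/\nu}$. If the constant is large, every $v$ with $\|v\|\le1$ oscillates by at most $z/2$ on $3Q'$.

Group the active rounds by the pair $(z,Q')$ with $\varsigma_t\in[z,2z)$ and $x_t\in Q'$. By Step 1, at most $P\Gamma$ groups are nonempty.

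Let $t\le T$ be the last round of a group. Some $v$ with $\|v\|_{t-1}=1$ has $v(x_t)\ge z$, and hence $v\ge z/2$ on $3Q'$. At most $C/z^2$ of the points $x_1,\dots,x_t$ can therefore lie in $3Q'$.

Let $\varphi$ be a fixed smooth bump with values in $[0,z]$, equal to $z$ on $Q'$ and supported in $3Q'$, with $\|\varphi\|\le C\Lambda$. Then $\sum_{i\le t}\varphi(x_i)^2\le C$. Using $\Delta\ge0$, then (2), then (5) for each of these polynomially many bumps, we get
$$\sum_{i\in\text{group}}\Delta_i\varsigma_i\le2\sum_{i\le t}\Delta_i\varphi(x_i)=2\Big(\langle w_t,\varphi\rangle_t-\langle f^*\mathbf 1,\varphi\rangle+\sum_{i\le t}\xi_i\varphi(x_i)\Big)\le C\Lambda(1+\sqrt E).$$
The last term of (11) is thus at most $P\beta\Gamma(1+\sqrt E)\le E/2+P\beta^2\Gamma^2$. This gives the second bound in $\mathcal E(\theta)$. ∎

*Proof of Theorem 2.* We will show that, for a constant $C_1$,
$$e_t\ge-C_1\eta\qquad\text{for all }t\le n.\tag{12}$$
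Lemma 10 with $\theta=\eta$ and $b=(C_1+1)\eta$ then gives the theorem.

We choose the parameters in this order: a large constant $F$, a small constant $c_0$, two quantities $K,P_1\ge2$ of the form $P$, and finally the $P$ of the statement. Put
$$\varepsilon_j=\beta(\rho_j/K)^\nu ,$$
and let $J$ be the last index with $\varepsilon_J\ge P_1\eta$. It exists because $\beta\ge P$. We have $\varepsilon_J<F^\nu P_1\eta$ and $\rho_0/\rho_J\le n^{2/\nu}$, so $J=O(\Lambda)$.

Let $\tau_j$ be the largest $T\le n$ such that $e_t\ge\varepsilon_j$ for all $t\le T$, and put $\tau_{-1}=0$. If $\tau_j=n$ for some $j\le J$, then (12) holds. We therefore assume that $\tau_J<n$. We apply Lemmas 5 and 8 with each weight $\psi=\Psi_j$, and write $M_j(T)$ for the quantity in Lemma 8.

**Step 1: Three kinds of rounds.** Fix $j\le J$, $\psi=\Psi_j$, $\varepsilon\in[2\eta,\varepsilon_j]$ and $T\le n$. A round $t\le T$ is:

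- *open* if $\varsigma_t\ge\varepsilon/(2\bar\beta)$;
- *far* if it is not open and $\Delta_t>\varepsilon$;
- *flat* otherwise.

Flat rounds satisfy $\Delta_t^2+\Lambda\varsigma_t^2\le2\varepsilon^2$.

Since $1/\rho_0\le P$, the points of $\mathcal X$ with $\langle x\rangle_j\le2^{i+1}$ lie in a cube of side $P2^i\rho_j$. By Lemma 6, the open rounds in this cube have $\sum\varsigma_t^2\le P2^{iD}(\varepsilon_j/\varepsilon)^{D/\nu}$. Summing over dyadic values of $\langle x_t\rangle_j$ and using (7) gives
$$\sum_{\text{open}}\psi_t^2\langle x_t\rangle_j^{2\nu}\varsigma_t^2\le P(\varepsilon_j/\varepsilon)^{D/\nu}.$$
In open rounds, $\rho_j^\nu\le P(\varepsilon_j/\varepsilon)\varsigma_t$. By (7) again,
$$\sum_{\text{open}}\psi_t^2\big((\Delta_t-\eta)_+^2+\Lambda\varsigma_t^2\big)\le P(\varepsilon_j/\varepsilon)^{2+D/\nu}.\tag{13}$$
For $\varepsilon=\varepsilon_j$, the same sum also gives
$$\eta^2\sum_{\text{open}}\psi_t^2\le P\beta^2\eta^2/\varepsilon_j^2\le c_0\beta^2,\tag{14}$$
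where the last inequality fixes $P_1$.

Now suppose that $\varepsilon_j\le F^\nu P_1\varepsilon$. In a far round, $\Delta_t>\varepsilon\ge2\eta$ and $\Lambda\varsigma_t^2\le\Delta_t^2$, and (7) gives
$$\langle x_t\rangle_j^\nu\ge\frac{\beta\Delta_t}{P\varepsilon}.$$
If $s$ is an integer, this forces $\langle x_t\rangle_j\ge2$, so $\psi_t\le1/n$. In all cases, it gives $\psi_t^2\Delta_t^2\le P\beta^{-2-2D/\nu}\varepsilon\Delta_t$. Using (1) when $s$ is not an integer, we conclude that
$$\sum_{\text{far}}\psi_t^2(\Delta_t^2+\Lambda\varsigma_t^2)\le c_0\beta^2\qquad\text{whenever }\ \varepsilon R_T\le P(n\eta^2+\mathcal E(\eta)).\tag{15}$$

Take $\varepsilon=\varepsilon_j$ and $T=\tau_j$. If $\varepsilon_j>1$, there is no far round. Otherwise, the condition in (15) follows from Lemma 10 with $\theta=\varepsilon_j$ and $b=0$, because $\mathcal E$ is nonincreasing. Let $Y_j$ be $\Lambda$ plus the contribution of the open and far rounds to $M_j(\tau_j)$, and put $Z_j=\varepsilon_j^2\sum_{\text{flat}}\psi_t^2$. We have shown that
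$$M_j(\tau_j)\le Y_j+2Z_j,\qquad Y_j\le5c_0\beta^2.\tag{16}$$

**Step 2: Induction over the scales.** We prove, for $j=0,\dots,J$ and a constant $C_2$, that
$$Z_j\le10C_2c_0\beta^2,\qquad\sigma_{\tau_j}(x)\le2(\rho_j/K)^\nu\quad\text{for all }x\in\mathcal X\text{ with }\Psi_j(x)=1.\tag{17}$$

Put $t_0=\tau_{j-1}$ and $\psi=\Psi_j$. Define the operator $\mathsf B$ by $\langle\mathsf Bu,v\rangle_{t_0}=b_j(u,v)$, and measure its norm in $\|\cdot\|_{t_0}$. For $j=0$, we have $\mathsf B=0$. For $j\ge1$, the statements (17) at the earlier scales give
$$\sigma_{t_0}(x)\le2(F/K)^\nu\max(|x|,\rho_j)^\nu\qquad\text{on }\mathcal X .$$
Every $u$ with $\|u\|_{t_0}\le1$ thus satisfies the hypotheses of Lemma 9 with $\vartheta=2(F/K)^\nu$. We fix $K$ so that $\gamma:=C\Lambda\|\mathsf B\|$ is below a small constant, where $C\ge1$ is the constant of Lemma 7.

Let $u_t=\psi w_t$, and let $\bar u_t$ be the path of Lemma 8. Testing (2) against $\psi v$ gives
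$$\langle u_t,v\rangle_t+b_j(u_t,v)=\langle f^*\mathbf 1,\psi v\rangle+\langle\bar u_t,v\rangle_t .$$
Since $\mathbf 1$ is smooth, $|\langle f^*\mathbf 1,\psi v\rangle|\le C\|\psi v\|_{L^2}\le C\|v\|$. So there is $h\in H$ with $\|h\|_{t_0}\le C$ such that
$$u_t=\bar u_t+G_t(h-\mathsf Bu_t)\qquad(t\ge t_0).\tag{18}$$
Taking $\|\cdot\|_t$ norms in (18) and using Lemma 8, we get a constant $C_3$ with
$$\|\Psi_jw_T\|_T^2\le C_3M_j(T)\qquad\text{for all }T\in[\tau_{j-1},n].\tag{19}$$

Now take $T=\tau_j$. Put $p_t=\bar u_{t-1}(x_t)$ and $r_t=u_{t-1}(x_t)-p_t$. Lemma 7 applied to (18) gives
$$[u]\le[\bar u]+C+\gamma[u],\qquad\Big(\sum_{t_0<t\le T}r_t^2\Big)^{1/2}\le C+\gamma[u].$$
With Lemma 8, it follows that
$$\sum_{t_0<t\le T}r_t^2\le C+C\gamma^2M_j(T).\tag{20}$$

Write $Z_j=Z^{\rm old}+Z^{\rm new}$, according to whether $t\le t_0$ or $t>t_0$. In a new flat round, (3) gives $w_{t-1}(x_t)\le-\varepsilon_j/2$. Hence $p_t\le-\psi_t\varepsilon_j/2+|r_t|$, while $a_t=\psi_t\Delta_t$ lies in $[0,\psi_t\varepsilon_j]$. Treating the cases $|r_t|\le\psi_t\varepsilon_j/4$ and $|r_t|>\psi_t\varepsilon_j/4$ separately, we find
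$$\tfrac12p_t^2-2a_tp_t\ge\tfrac1{32}\psi_t^2\varepsilon_j^2-33r_t^2 .$$
In all other rounds, we use $\frac12p_t^2-2a_tp_t\ge-2a_t^2$. Lemma 5 for $\bar u$, together with (16) and (20), yields
$$Z^{\rm new}\le C(Y_j+Z^{\rm old})+C(\gamma^2+\beta^{-2})Z^{\rm new}.$$
The last term is absorbed on the left. Therefore $Z_j\le C_2(Y_j+Z^{\rm old})$, with $C_2$ independent of $F$, $c_0$ and $K$.

For $j=0$, we have $Z^{\rm old}=0$. For $j\ge1$, an old flat round is also flat at scale $j-1$, and $\Psi_j\le\Psi_{j-1}$. Hence $Z^{\rm old}\le F^{-2\nu}Z_{j-1}$. Choosing $F^{2\nu}\ge2C_2$ gives the first half of (17).

By (16) and (19), a small enough $c_0$ ensures that $\|\Psi_jw_T\|_T\le\beta/2$. Thus $w_T\le\beta\sigma_T/2$ wherever $\Psi_j=1$. On the other hand, $e_{T+1}<\varepsilon_j$, so (3) gives $w_T\ge\beta\sigma_T-\varepsilon_j$ on $\mathcal X$. Together, these give $\sigma_T\le2\varepsilon_j/\beta$ at those points, which is the second half of (17).

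**Step 3: The index never falls far below $f^*$.** Put $C_1=4\sqrt{C_3}$ and suppose that (12) fails. Let $T<n$ be the first time with $e_{T+1}<-C_1\eta$. Then $T\ge\tau_J$, and (3) gives
$$w_T\ge\beta\sigma_T+C_1\eta\qquad\text{on }\mathcal X.\tag{21}$$

Apply Step 1 with $j=J$ and $\varepsilon=2\eta$. The condition in (15) holds by Lemma 10, because $e_t\ge-C_1\eta$ for $t\le T$. In open rounds, we use $\Delta_t^2\le2\eta^2+2(\Delta_t-\eta)_+^2$ and (13), whose right side is at most $P$. This gives
$$M_J(T)\le8\eta^2\sum_{t\le T}\psi_t^2+2c_0\beta^2 .$$
By (21), $C_1^2\eta^2\sum_{t\le T}\psi_t^2\le\|\Psi_Jw_T\|_T^2$. Inserting both bounds into (19), we obtain
$$\|\Psi_Jw_T\|_T^2\le\tfrac12\|\Psi_Jw_T\|_T^2+2C_3c_0\beta^2 .$$
For small $c_0$, this implies $\|\Psi_Jw_T\|_T\le\beta/2$. Hence $w_T(0)\le\beta\sigma_T(0)/2$, which contradicts (21). This proves (12), and with it the theorem. ∎

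## D Proofs of the Corollaries and of Remark 1

*Proof of Corollary 3.* It suffices to treat large $n$. Let $x^\circ$ be the centre of $B$, and put
$$L=n^{c\nu},\qquad\eta=\min\{1,\ f^*-\inf_Bf+n^{-c}\}.$$
Assumption 1 holds, because $\Delta\le\eta$ on $B$ and $L|x-x^\circ|^\nu\ge1$ outside $B$.

From $N_h\le2^{hD}$ we get $W(\eta)\le P\eta^{-1-D/\nu}$. Hence $P\le n^{Cc}$ and $\mathcal E(\eta)\le n^{q+Cc}$, with $C$ independent of $c$. Since $\beta^{4+2D/\nu}=n^{2q}$ and $q>1/2$, both $\beta\ge P$ and (1) hold for small $c$. Theorem 2 gives $R_n\le Cn\eta+n^{q+Cc}$, and $q+Cc\le1-c$ for small $c$. The failure event adds at most one to the expectation.

For the last two claims, take a ball $B$ within distance $Cn^{-c}$ of the maximizer. ∎

*Proof of Corollary 4.* Assumption 1 also holds with $\eta=n^{-1/(\tilde d+2)}$. Here $L$ is fixed, so $P\le\beta\le n$ for large $n$ if the exponent defining $\beta$ is large enough. By Definition 1, $\mathcal E(\eta)=\tilde O(\eta^{-\tilde d})$. Theorem 2 gives the claim when $s$ is an integer.

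If $\tilde d=0$, then $n\eta^2=1$ and $\mathcal E(\eta)=O(\beta^{2+2D/\nu}\Lambda^2)$. Condition (1) then only asks that $\beta^2$ exceed a fixed power of $\Lambda$, so Theorem 2 applies again. ∎

*Proof of Remark 1.* Wang et al. (2016) make a similar reduction for probability of improvement. Let $\mu^+=\max_{\mathcal X}\mu_{t-1}$, let $U$ be standard normal, and let $\phi$ and $\Phi$ be its density and distribution function.

The criterion $\mathbb E(\mu-\mu^++2\beta\sigma U)_+$ is convex in $(\mu,\sigma)$. Its gradient at the selected point is $(\Phi(z),2\beta\phi(z))$, where $z=(\mu_{t-1}(x_t)-\mu^+)/(2\beta\varsigma_t)\le0$. A maximizer of a convex function also maximizes its linearization at that point. So $x_t$ maximizes $\mu_{t-1}+\beta_t\sigma_{t-1}$ with
$$\beta_t=2\beta\,\frac{\phi(z)}{\Phi(z)}\in[\beta,\ 2\beta(1+|z|)].$$

The criterion at $x_t$ is at most $C\beta\phi(z)$. At a maximizer of $\mu_{t-1}$, it is at least $c\beta/\sqrt n$, because $\sigma_{t-1}^2\ge c/n$ everywhere. Hence $z^2\le C+\log n$, and $\beta_t\le\Lambda\beta$ for large $n$. ∎
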